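\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\hT}{\widehat T}
\newcommand{\hS}{\widehat S}
\newcommand{\hD}{\widehat D}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\bl}{\bar\lambda}
\newcommand{\Ex}{E_{\mathbf x}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\begin{document}
\title{Exact Gains from a Small Second Penalty\\
in Multi-Penalty Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-penalty distribution regression adds to the ridge penalty
$\lambda_1\|f\|_K^2$ a second penalty $\lambda_2\|Vf\|_K^2$, where the bounded
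operator $V$ may depend on the data. The existing theory shows that a small
second penalty does no harm. We ask how much it can help. If
$\lambda_2\asymp\lambda_1^\theta$ with $\theta>1$, the total penalty is the ridge
penalty up to a factor $1+o(1)$. Nevertheless, an explicit operator of rank one
moves the regularity index at which the method saturates from $1$ to
$\max\{1,1/(2\theta-2)\}$, and no operator moves it further, even if it is
chosen with knowledge of the target. We also find the exact rate uniformly over
the source ball, which has a different exponent. For $\theta=1$ there is no
saturation. For the distributed algorithm we obtain matching bounds in both
parameters and the number of machines, and we show that operators which ignore
the labels gain nothing. The machine numbers that allow the optimal rate can
have a gap: as machines are added, the rate is lost and later recovered.
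\end{abstract}

\section{Introduction}

Many data sets attach one response to a whole population, such as a vote share
to the residents of a district. Distribution regression \cite{szabo,fang} models
such data by two stages of sampling. Let $\widetilde X$ be a compact metric
space. In the first stage, $n$ pairs $(x_i,y_i)$ are drawn independently from a
measure $\rho$, where $x_i$ is a probability measure on $\widetilde X$ and
$y_i\in\mathbb R$. In the second stage, given these pairs, independent points
$x_{i,1},\dots,x_{i,d_i}$ are drawn from each $x_i$. The learner observes
$\hD=\{(\{x_{i,s}\}_{s=1}^{d_i},y_i)\}_{i=1}^n$.

A Mercer kernel $\widetilde K$ on $\widetilde X$, with reproducing kernel Hilbert
space (RKHS) $H$, represents a measure $x$ by its mean embedding
$\mu_x=\int\widetilde K(\cdot,\xi)\,dx(\xi)$. Let $X_\mu\subset H$ be the set of
these embeddings, and let $K$ be a Mercer kernel on $X_\mu$ with RKHS $\HK$.
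Write $\hat x_i$ for the empirical measure of the $i$-th second-stage sample.
To learn the regression function $f_\rho$, Yu and Ho \cite{yuho} proposed the
multi-penalty scheme
\begin{equation}\label{alg}
f_{\hD,V}=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n
\big(f(\mu_{\hat x_i})-y_i\big)^2+\lambda_1\|f\|_K^2+\lambda_2\|Vf\|_K^2\Big\}.
\end{equation}
Its distributed version splits $\hD$ into $m$ blocks $\hD_j$ of $n/m$
observations, solves \eqref{alg} on each block with an operator $V_j$, and returns
\begin{equation}\label{disalg}
\bar f=\frac1m\sum_{j=1}^m f_{\hD_j,V_j}.
\end{equation}

The operator $V:\HK\to\HK$ in \cite{yuho} only has to be bounded, and it may
depend on the labelled sample. We absorb the bound into $\lambda_2$ and always
require $\|V\|\le1$. For targets with regularity index $r\le1$, Yu and Ho take
$\lambda_2=\frac12\lambda_1^{\max\{2r,1\}}$ and prove rates that hold for every
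$V$, including $V=0$. Such results cannot show that the second penalty is of any
use. This suggests the following question. \emph{If the second penalty is kept
below the first by a coupling}
\begin{equation}\label{coupling}
\lambda_2=\gamma\lambda_1^\theta,\qquad 0<\lambda_1\le1,
\end{equation}
\emph{with fixed $0<\gamma\le1$ and $\theta\ge1$, how fast can \eqref{alg} and
\eqref{disalg} learn when the operators are chosen as well as possible?}

One would expect no gain, since the total penalty is within a factor
$1+\gamma\lambda_1^{\theta-1}$ of the ridge penalty. In particular one would
expect \eqref{alg} to saturate as ridge regression does, so that regularity
beyond $r=1$ is wasted.

We show that this expectation is wrong and compute the gain. On one machine,
saturation moves to $r=\max\{1,1/(2\theta-2)\}$, and penalizing a single linear
functional of $f$ is enough. We give matching upper and lower bounds both for
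fixed targets and over the whole source ball. On $m$ machines, the best second
penalty reduces the variance as a ridge parameter
$(n\lambda_2^2/m)^{1/(1-\beta)}$ would, where $\beta$ is the capacity index,
while the bias remains that of $\lambda_1$. This yields a sharp limit on $m$.
Unexpectedly, the optimal rate can return for much larger $m$.
Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares
them with the literature. Sections~\ref{sec:one} and~\ref{sec:dist} contain the
proofs.

\section{Notations, assumptions and main results}\label{sec:main}

We assume that $|y|\le M$ and $E[y|x]=f_\rho(\mu_x)$. Put $K_\mu=K(\mu,\cdot)$
and $\kappa=\sup_\mu\|K_\mu\|_K<\infty$. As in \cite{szabo,fang,yuho}, we assume
for some $\alpha\in(0,1]$ and $L>0$ that
\begin{equation}\label{holder}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha,\qquad\mu,\mu'\in X_\mu.
\end{equation}
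Let $\|f\|_\rho^2=Ef(\mu_x)^2$, and let $L_Kf=E[f(\mu_x)K_{\mu_x}]$ be the
integral operator. Since we prove lower bounds, the capacity condition is
two-sided: the positive eigenvalues of $L_K$ satisfy
\begin{equation}\label{cap}
c_1k^{-1/\beta}\le s_k\le c_2k^{-1/\beta},\qquad k\ge1,
\end{equation}
for some $0<\beta<1$ and $c_1,c_2>0$. Hence
$\mathcal N(t)=\Tr(L_K(L_K+tI)^{-1})=O(t^{-\beta})$. For example, $x$ may be a
Bernoulli law with a uniform parameter, and $K$ a Mat\'ern kernel in that
parameter.

Fix the kernels and the law of $x$, together with $r>1$, $G>0$ and
$0<\sigma<M$. For $a\ge0$ let $\mathcal P_a$ be the class of measures $\rho$ as
above for which
\begin{equation}\label{source}
f_\rho=L_K^rg_\rho,\quad\|g_\rho\|_\rho\le G,\qquad\|f_\rho\|_\rho\ge a,\qquad
\operatorname{Var}(y|x)\ge\sigma^2 .
\end{equation}
Thus $a=0$ allows arbitrarily small targets, while any fixed nonzero target is
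covered by some $a>0$. For $q\ge1$ put
\[
t_q=n^{-\frac1{2q+\beta}},\qquad\ep_q=t_q^{\,q}=n^{-\frac q{2q+\beta}} .
\]
The optimal rate for regularity $r$ is $\ep_r$ \cite{cdv,bm}, and ridge
regression saturates at $\ep_1$ \cite{lzl}. Throughout we assume
\begin{equation}\label{bag}
d:=\min_id_i\ge n^{\frac{2r}{\alpha(2r+\beta)}},\qquad\text{that is,}\quad
d^{-\alpha}\le\ep_r^2 .
\end{equation}
The one-stage case $d=\infty$ is allowed. The symbols $\lesssim$, $\gtrsim$ and
$\asymp$ denote bounds for large $n$ with constants that are independent of $n$
and of $\rho\in\mathcal P_a$. ``With high probability'' means with probability
$1-O(n^{-8})$.

Our first result gives the rates that a second penalty of rank one can reach.
We read $1/0$ as $\infty$.

\begin{thm}\label{thm:upper}
Assume \eqref{holder}--\eqref{bag} and the coupling \eqref{coupling} with
$1\le\theta\le3/2$. Let
\begin{equation}\label{q}
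q=\begin{cases}
\min\big\{r,\ \frac1{2\theta-2}\big\},&a>0,\\[3pt]
\min\big\{1+(r-1)(3-2\theta),\ \frac1{2\theta-2}\big\},&a=0.
\end{cases}
\end{equation}
There are a parameter $\lambda_1\in[\ep_q,t_q]$ and an operator $V$ of rank at
most one, both computed explicitly from $\hD$, such that
\[
\sup_{\rho\in\mathcal P_a}E\|f_{\hD,V}-f_\rho\|_\rho^2\lesssim\ep_q^2 .
\]
\end{thm}

For $\theta=1$ both lines of \eqref{q} give $q=r$. So any fixed ratio
$\lambda_2/\lambda_1>0$, however small, removes saturation. The next result
shows that the other exponents in \eqref{q} cannot be improved. Write
$\|f\|_{\hD}^2=n^{-1}\sum_if(\mu_{\hat x_i})^2$.

\begin{thm}\label{thm:lower}
Assume \eqref{holder}--\eqref{bag} and \eqref{coupling} with $1<\theta\le3/2$.
Consider either of the following cases:
\begin{itemize}
\item[(a)] $q=1/(2\theta-2)<r$, $a>0$, and $\rho\in\mathcal P_a$ is arbitrary;
\item[(b)] $\theta<3/2$, $q=1+(r-1)(3-2\theta)$, and $\rho\in\mathcal P_0$ is a
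suitable measure depending on $n$.
\end{itemize}
Then with high probability
\begin{equation}\label{low1}
\inf_{n^{-1/(1+\beta)}\le\lambda_1\le1}\ \inf_{\|V\|\le1}
\|f_{\hD,V}-f_\rho\|_\rho\gtrsim\ep_q
\end{equation}
and
\begin{equation}\label{low2}
\inf_{0<\lambda_1\le1}\ \inf_{\|V\|\le1}
\big(\|f_{\hD,V}-f_\rho\|_\rho+\|f_{\hD,V}-f_\rho\|_{\hD}\big)\gtrsim\ep_q .
\end{equation}
\end{thm}

The infima are taken after the sample is drawn, so $\lambda_1$ and $V$ may
depend on both stages of the sample and on $\rho$. The range of $\lambda_1$ in
\eqref{low1} contains that of Theorem~\ref{thm:upper} and all the choices that
give the rates of \cite{yuho}. Increasing $\theta$ shrinks the set of possible
outputs, so for $\theta\ge3/2$ the exact rate is the ridge rate $\ep_1$.

We turn to the distributed algorithm. The operators $V_j$ are called
\emph{local} if $V_j$ is a measurable function of the inputs (all $x_i$ and
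$x_{i,s}$) and of the labels in block $j$. They are \emph{label-free} if they
are functions of the inputs alone. In both cases the functions may depend on
$\rho$. The parameters are now deterministic sequences, common to all machines,
with
\begin{equation}\label{standing}
0\le\lambda_2\le\lambda_1\le1,\qquad\frac{m\log n}n+d^{-\alpha}=o(\lambda_1).
\end{equation}

\begin{thm}\label{thm:dist}
Assume \eqref{holder}--\eqref{bag} with $a>0$, and \eqref{standing}. Put
\[
\Lambda=\max\big\{\lambda_1,\ (n\lambda_2^2/m)^{\frac1{1-\beta}}\big\}.
\]
\begin{itemize}
\item[(i)] There are operators $V_j$ of rank at most one, computed from $\hD_j$,
such that
\[
E\|\bar f-f_\rho\|_\rho^2\lesssim\lambda_1^2+\frac1{n\Lambda^\beta}+\ep_r^2 .
\]
\item[(ii)] There is a constant $c_0>0$ such that all local operators satisfy
\[
E\|\bar f-f_\rho\|_\rho^2+\ep_r^2\gtrsim
\lambda_1^2\,\mathbf 1\{m\le c_0n\lambda_1^{1+\beta}\}+\frac1{n\Lambda^\beta}.
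\]
\item[(iii)] For label-free operators, (ii) holds with $\lambda_1$ in place of
$\Lambda$.
\end{itemize}
\end{thm}

When $m\le c_0n\lambda_1^{1+\beta}$, parts (i) and (ii) match down to the optimal
rate. Part (iii) with $m=1$ shows that label-free operators saturate at $\ep_1$.

Call a sequence $m=m_n$ \emph{admissible} if some parameters satisfying
\eqref{coupling} and \eqref{standing}, and some local operators, give
$E\|\bar f-f_\rho\|_\rho^2=O(\ep_r^2)$.

\begin{thm}\label{thm:machines}
Assume \eqref{holder}--\eqref{bag}, and fix $\rho\in\mathcal P_a$ with $a>0$.
\begin{itemize}
\item[(i)] A sequence $m=o\big(n^{\frac{2r-1}{2r+\beta}}\big)$ is admissible if
and only if $m=O\big(n^{\frac{1-2r(\theta-1)}{2r+\beta}}\big)$.
\item[(ii)] If $\theta=1$ and $r<1+\beta$, then every sequence with
$n^{\frac{2r-1}{2r+\beta}}\lesssim m\le n^{\frac{r+\beta}{2r+\beta}}/\log n$ is
admissible.
\end{itemize}
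In the admissible cases, $V_j$ can be taken of rank at most one and computed
from $\hD_j$.
\end{thm}

For example, take $\lambda_2=\lambda_1/2$, $\beta=1/2$ and $r=5/4$. The optimal
rate is attainable for $m\lesssim n^{1/3}$, is unattainable for
$n^{1/3}\ll m\ll n^{1/2}$, and is attainable again for
$n^{1/2}\lesssim m\le n^{7/12}/\log n$.

\section{Related work and discussions}\label{sec:related}

Learning rates for multi-penalty regularization were obtained in
\cite{as,gls,rs} for one-stage sampling and in \cite{yuho} for two-stage
sampling. These works control the second penalty as a perturbation, and their
rates are no faster than $\ep_1$. We know of no earlier result in which a second
penalty with $\lambda_2\le\lambda_1$ improves the exponent, even for one-stage
sampling. The restriction on $\lambda_2$ is what makes the question nontrivial.
If $\lambda_2\gg\lambda_1$ is allowed, a spectral projection $V$ imitates
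spectral cut-off.

Saturation of Tikhonov regularization is classical in inverse problems
\cite{neubauer}. For kernel ridge regression with deterministic parameters, Li,
Zhang and Lin \cite{lzl} proved the lower bound $\ep_1$ for every smooth nonzero
target, and Meunier et al.\ \cite{meunier} extended it to vector-valued outputs.
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine how stable this barrier
is. It survives every perturbation of the penalty of size $\lambda_1^{3/2}$, it
fails for size $\lambda_1^\theta$ with any $\theta<3/2$, and \eqref{q} gives the
barrier that replaces it.

Other algorithms avoid or postpone saturation. They include spectral methods
such as iterated Tikhonov regularization \cite{bpr,bm}, their distributed
versions \cite{lc}, bias-corrected ridge regression \cite{gsw}, and
coefficient-based distribution regression \cite{msg}. We use iterated Tikhonov
regularization and bias correction as pilots, and we claim no statistical or
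computational advantage over them. Our results identify how large a second
penalty must be for \eqref{alg} to match them. We do not study the smallest
possible $d$; see \cite{szabo,fang,bachoc} for sufficient sizes.

For $1/2\le r\le1$, Yu and Ho prove the optimal distributed rate when
$m\le n^{(2r-1)/(2r+\beta)}$, and Lin and Cevher \cite{lc} give weaker sufficient
conditions for one-stage ridge regression. These conditions are all upper bounds
on $m$. For $r>1$, Theorem~\ref{thm:machines} gives a necessary and sufficient
condition below $n^{(2r-1)/(2r+\beta)}$, and in part (ii) this same expression is
the \emph{lower} end of a second admissible range.

Our starting point is borrowed from econometrics. Chamberlain and Leamer
\cite{cl} and Leamer \cite{leamer} showed that generalized ridge estimates with
bounded penalty matrices are described by an ellipsoid. Lemma~\ref{lem:ell} is
their result in a Hilbert space. Our contribution is to find how close this
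random ellipsoid comes to $f_\rho$, and what happens when points of independent
ellipsoids are averaged. Lemma~\ref{lem:conc} and Proposition~\ref{pro:pilot}
use standard integral operator techniques. The proof of
Theorem~\ref{thm:machines}(ii) uses the second-order decomposition of Lin, Guo
and Zhou \cite{lgz}.

\section{Analysis and estimates on learning rates}\label{sec:one}

The preliminary estimates concern one machine with $N=n/m$ observations,
numbered $1,\dots,N$. Give $\mathbb R^N$ the norm $|c|_N^2=N^{-1}\sum_ic_i^2$,
and define sampling operators $Sf=(f(\mu_{x_i}))_i$ and
$\hS f=(f(\mu_{\hat x_i}))_i$. Let $T$ be $L_K$ acting on $\HK$, and put
\[
\hT=\hS^*\hS,\qquad b=\hS^*(y_i)_i,\qquad
R_t=t(\hT+t)^{-1},\qquad R_t^0=t(T+t)^{-1}.
\]
Then $\|f\|_\rho=\|T^{1/2}f\|_K$, and the empirical norm on the machine is
$\|f\|_{\hD}=\|\hT^{1/2}f\|_K$. We also write
$\|f\|_{(t)}=\|(\hT+t)^{1/2}f\|_K$. The output of \eqref{alg} is the unique
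solution of
\begin{equation}\label{normal}
(\hT+\lambda_1+\lambda_2V^*V)f=b .
\end{equation}
We split $b=\hT f_\rho+\hz$, where
\[
\hz=\zeta+\hS^*\eta,\qquad
\zeta=\frac1N\sum_{i=1}^N\big(y_i-f_\rho(\mu_{x_i})\big)K_{\mu_{\hat x_i}},
\qquad\eta=(S-\hS)f_\rho .
\]
Let $\Ex$ denote expectation given all inputs, so that $\Ex\zeta=0$. Finally put
\[
A=\|f_\rho\|_K,\qquad B=\|T^{-1/2}f_\rho\|_K,\qquad
\omega^2=\frac{\log n}N+d^{-\alpha},\qquad v(t)=(Nt^\beta)^{-1/2}.
\]
We always have $\omega\to0$. By \eqref{source}, $f_\rho=T^{r-1/2}g_0$ with
$\|g_0\|_K\le G$. Hence $A,B\lesssim1$, and $A\asymp B\asymp1$ if $a>0$.

The first lemma, which is Leamer's \cite{leamer}, removes $V$ from the problem.
Put $\bl=\lambda_1+\lambda_2/2$.

\begin{lem}\label{lem:ell}
A function $f\in\HK$ solves \eqref{normal} for some $V$ with $\|V\|\le1$ if and
only if
\begin{equation}\label{feasible}
u:=b-(\hT+\bl)f\quad\text{satisfies}\quad\|u\|_K\le\tfrac12\lambda_2\|f\|_K .
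\end{equation}
In that case $V$ can be taken of rank at most one. If also
$\lambda_2\le\lambda_1$, then with $F=A+\|(\hT+\bl)^{-1}\hz\|_K$,
\begin{equation}\label{ubound}
\|f\|_K\le\tfrac32F,\qquad\|u\|_K\le\tfrac34\lambda_2F\le\tfrac12\bl F .
\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{normal} says that $u=\lambda_2(V^*V-\frac12)f$, and
$\|V^*V-\frac12\|\le\frac12$. Conversely, put $w=u+\frac12\lambda_2f$. Then
\eqref{feasible} is equivalent to $\|w\|_K^2\le\lambda_2\langle w,f\rangle_K$. If
$w=0$, take $V=0$. Otherwise let $V$ be the positive operator with
\begin{equation}\label{V}
\lambda_2V^2=\frac{w\otimes w}{\langle w,f\rangle_K}.
\end{equation}
Then $\|V\|\le1$ and $\lambda_2V^*Vf=w$, which is \eqref{normal}.

For the last claim, $\lambda_2\le\lambda_1$ gives $\lambda_2\le\frac23\bl$. Thus
$\|f\|_K\le\|(\hT+\bl)^{-1}b\|_K+\|u\|_K/\bl\le F+\frac13\|f\|_K$, and
\eqref{ubound} follows.
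\end{proof}

We call a function \emph{feasible} if it satisfies \eqref{feasible}. Its error
solves
\begin{equation}\label{erroreq}
(\hT+\bl)(f-f_\rho)=\hz-\bl f_\rho-u .
\end{equation}

\begin{lem}\label{lem:conc}
We have $E\|S-\hS\|^2\lesssim d^{-\alpha}$. Moreover, there are constants
$C_0,Q$ such that for each deterministic $t\in[C_0\omega^2,2]$ the following
bounds hold on an event $\mathcal G$ of high probability that is determined by
the inputs:
\begin{gather}
|\eta|_N\lesssim\omega,\qquad
\big\|(T+t)^{-1/2}(\hT-T)(T+t)^{-1/2}\big\|\lesssim\omega/\sqrt t,\label{c1}\\
\tfrac12(T+s)\preceq\hT+s\preceq\tfrac32(T+s)\quad\text{for all }
s\ge C_0\omega^2,\label{c2}\\
\Ex\|(\hT+t)^{-1/2}\zeta\|_K^2\lesssim v(t)^2.\label{c3}
\end{gather}
Suppose also that $t\le(\log n)^{-2/\beta}$, and let $P_t$ be the spectral
projection of $\hT$ on $[t,Qt]$. Then on $\mathcal G$
\begin{equation}\label{c4}
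\Ex\|P_t\zeta\|_K^2\gtrsim t\,v(t)^2,
\end{equation}
and with high probability \eqref{c3} and \eqref{c4} hold with $\Ex$ removed.
\end{lem}

\begin{proof}
By Bernstein's inequality, an average of $N$ independent variables in $[0,U]$ is,
with high probability, at most twice its mean plus $O(U\log n/N)$. We have
$\|S-\hS\|^2\le\delta^2:=N^{-1}\sum_i\|K_{\mu_{x_i}}-K_{\mu_{\hat x_i}}\|_K^2$.
Since $E\|\mu_{\hat x_i}-\mu_{x_i}\|_H^2\lesssim1/d$, Jensen's inequality and
\eqref{holder} give $E\delta^2\lesssim d^{-\alpha}$. So $\delta\lesssim\omega$
with high probability, and $|\eta|_N\le A\delta\lesssim\omega$.

We next use the operator Bernstein inequality \cite{minsker,tropp}. Let $X_i$ be
i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le U$ and
$EX_i^2\preceq\Sigma$. Then for $z\ge1$, with probability at least $1-e^{-z}$,
\[
\Big\|\frac1N\sum_iX_i\Big\|\le C\Big(\frac{Uz'}N+\sqrt{\frac{\|\Sigma\|z'}N}\Big),
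\qquad z'=z+\log\frac{\Tr\Sigma}{\|\Sigma\|},
\]
where $C$ is an absolute constant. Let $\omega^2\le t\le2$ and
$\psi_i=(T+t)^{-1/2}K_{\mu_{x_i}}$. Apply the inequality to the centered
operators $\psi_i\otimes\psi_i-E\psi_i\otimes\psi_i$, with $U=\kappa^2/t$ and
$\Sigma=UT(T+t)^{-1}$. As $\Tr\Sigma/\|\Sigma\|\lesssim n$, we get the operator
bound in \eqref{c1} with $S^*S$ in place of $\hT$. In particular
$\|S(T+t)^{-1/2}\|\lesssim1$. The identity
\[
\hT-S^*S=S^*(\hS-S)+(\hS-S)^*S+(\hS-S)^*(\hS-S)
\]
shows that passing to $\hT$ adds $O(\delta/\sqrt t+\delta^2/t)$. This proves
\eqref{c1}. Using it at $t=C_0\omega^2$ with $C_0$ large gives \eqref{c2}. By
\eqref{c2} and the scalar Bernstein inequality, with high probability
\begin{equation}\label{trace}
\Tr\big(\hT(\hT+t)^{-1}\big)\le\frac4N\sum_i\|\psi_i\|_K^2+\frac{4\delta^2}t
\lesssim\mathcal N(t)+\frac{\omega^2}t\lesssim t^{-\beta}.
\end{equation}
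Let $\mathcal G$ be the intersection of the events used so far.

By \eqref{c2} and the min-max principle, the $k$-th eigenvalue of $\hT$ lies in
$[(s_k-t)/2,(3s_k+t)/2]$. It therefore lies in $[t,Qt]$ whenever
$3t\le s_k\le Qt/2$. For $Q$ large and $t$ small, \eqref{cap} provides
$\gtrsim t^{-\beta}$ such indices. Hence $\Tr(P_t\hT)\gtrsim t^{1-\beta}$.

Let $W$ be $(\hT+t)^{-1/2}$ or $P_t$. Given the inputs, $\|W\zeta\|_K^2$ is a
quadratic form in independent centered variables that are bounded by $2M$ and
have variance at least $\sigma^2$. Its matrix $\Gamma$ has the same nonzero
eigenvalues as $N^{-1}W\hT W$. So $\Ex\|W\zeta\|_K^2\asymp\Tr\Gamma$, which gives
\eqref{c3} and \eqref{c4}. The Hanson--Wright inequality \cite{rv} states that,
with probability at least $1-2e^{-z}$, such a form deviates from its mean by at
most $CM^2(\sqrt z\|\Gamma\|_{\rm HS}+z\|\Gamma\|)$. Here
$\|\Gamma\|_{\rm HS}^2\le\|\Gamma\|\Tr\Gamma$, and $\|\Gamma\|$ is at most $1/N$
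or $Qt/N$ respectively. Taking $z=8\log n=o(t^{-\beta})$ proves the last claim.
\end{proof}

Each proof below uses the lemma at finitely many values of $t$, and $\mathcal G$
denotes the intersection of the corresponding events. On $\mathcal G$,
\eqref{c2} gives, for $s\ge C_0\omega^2$ and $f\in\HK$,
\begin{equation}\label{norms}
\|f\|_\rho\le\sqrt2\|f\|_{(s)},\qquad
\|f\|_{\hD}\lesssim\|f\|_\rho+\omega\|f\|_K,\qquad
\|R_sf_\rho\|_{(s)}=s\|(\hT+s)^{-1/2}f_\rho\|_K\le\sqrt2\,sB .
\end{equation}
We will often use $\|(\hT+s)^{-1/2}\hS^*\|\le1$. For $C_0\omega^2\le t\le t_r$,
condition \eqref{bag} gives $t^r+\omega\lesssim v(t)$, and so with high
probability
\begin{equation}\label{noise}
\|(\hT+t)^{-1/2}\hz\|_K\lesssim v(t).
\end{equation}
Every output of \eqref{alg}, and every candidate for an output constructed
below, has $\HK$-norm $O(\lambda_1^{-1/2})$. In all our bounds in expectation
$\lambda_1\ge1/n$. The failure of a high-probability event on any of the
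$m\le n$ machines therefore changes the squared risk by $O(n^{-6})$, which we
ignore.

\subsection{Analysis of the upper bounds}

Let $p=\lceil r\rceil$. The iterated Tikhonov estimator and its residual are
\begin{equation}\label{pilot}
\tilde f=(\hT+t)^{-1}\sum_{k=0}^pR_t^kb,\qquad\xi=b-\hT\tilde f=R_t^{p+1}b .
\end{equation}

\begin{pro}\label{pro:pilot}
Let $C_0\omega^2\le t\le t_r$. On $\mathcal G$,
\begin{equation}\label{pilotsplit}
\|\Ex\tilde f-f_\rho\|_{(t)}\lesssim t^r+\omega\sqrt t+|\eta|_N,\qquad
\|\tilde f-\Ex\tilde f\|_{(t)}\lesssim\|(\hT+t)^{-1/2}\zeta\|_K .
\end{equation}
With high probability, $\|\tilde f-f_\rho\|_{(t)}\lesssim v(t)$ and
$\|\xi\|_K\lesssim\sqrt t\,v(t)$.
\end{pro}

\begin{proof}
Since $R_t-R_t^0=(\hT+t)^{-1}(T-\hT)R_t^0$, telescoping gives
\[
R_t^pf_\rho=(R_t^0)^pf_\rho+\sum_{k=0}^{p-1}R_t^k(\hT+t)^{-1}(T-\hT)
(R_t^0)^{p-k}f_\rho .
\]
By spectral calculus, $\|(T+t)^{1/2}(R_t^0)^lf_\rho\|_K$ is at most $tB$ for
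$l\ge1$ and at most $Gt^r$ for $l=p$. With \eqref{c1} and \eqref{c2} this yields
\begin{equation}\label{bias}
\|R_t^pf_\rho\|_{(t)}\lesssim t^r+\omega\sqrt t .
\end{equation}
The bounds on $\tilde f$ follow from \eqref{bias}, \eqref{noise} and
\[
\tilde f-f_\rho=-R_t^{p+1}f_\rho+(\hT+t)^{-1}\sum_{k=0}^pR_t^k(\zeta+\hS^*\eta).
\]
Finally, $\xi=R_t^{p+1}\hT f_\rho+R_t^{p+1}\hz$ has norm at most
$\sqrt t\,\big(\|R_t^pf_\rho\|_{(t)}+\|(\hT+t)^{-1/2}\hz\|_K\big)$.
\end{proof}

We shrink the pilot slightly and obtain the candidate
\begin{equation}\label{cand}
f^{\lambda_1}=(I-R_{\bl})\tilde f=(\hT+\bl)^{-1}(b-\xi).
\end{equation}
For this function $u=\xi$. It is therefore feasible exactly when
$\|\xi\|_K\le\frac12\lambda_2\|f^{\lambda_1}\|_K$, which can be checked from the
data. In that case \eqref{V} gives the operator that produces it. Its error is
\begin{equation}\label{canderr}
f^{\lambda_1}-f_\rho=(I-R_{\bl})(\tilde f-f_\rho)-R_{\bl}f_\rho .
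\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $N=n$ and $\omega\lesssim\ep_r$. Put $t=t_q$ and $\ep=\ep_q=v(t)$. As
$1\le q\le r$, we have $C_0\omega^2\le\ep\le t\le t_r$. The rule is as follows.
Choose the smallest $\lambda_1\in[\ep,t]$ for which $f^{\lambda_1}$ is feasible,
and the operator \eqref{V}. A smallest value exists if any does, since
feasibility is a closed condition. If there is none, choose $\lambda_1=t$ and
$V=0$.

By \eqref{canderr}, \eqref{norms} and Proposition~\ref{pro:pilot}, with high
probability all $\lambda_1\in[\ep,t]$ satisfy
\begin{equation}\label{candbounds}
\|f^{\lambda_1}-f_\rho\|_\rho\lesssim\ep+\lambda_1B,\qquad
\|f^{\lambda_1}-f_\rho\|_K\lesssim\ep/\sqrt t+\sqrt tB .
\end{equation}
The ridge estimator with parameter $t$ has error $-R_tf_\rho+(\hT+t)^{-1}\hz$,
whose $\rho$-norm is $O(\ep+tB)$. It therefore suffices to show that the chosen
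parameter satisfies $\lambda_1B\le C_1\ep$ for a large constant $C_1\ge1$. The
implied constants below do not depend on $C_1$.

The claim is clear if $tB\le C_1\ep$. Suppose that $tB>C_1\ep$, and put
$\lambda^\circ=C_1\ep/B$. Since $B\lesssim1$, we have $\lambda^\circ\in[\ep,t]$
for large $C_1$. We show that $f^{\lambda^\circ}$ is feasible. H\"older's
inequality in the eigenbasis of $T$ gives
$B\le G^{\frac1{2r-1}}A^{\frac{2r-2}{2r-1}}$. As
$B>C_1t^{q-1}\ge C_1t^{r-1}$, it follows that
\[
A\gtrsim B^{1+\frac1{2r-2}}\ge C_1^{\frac1{2r-2}}\sqrt tB .
\]
On the other hand, \eqref{candbounds} gives
$\|f^{\lambda^\circ}-f_\rho\|_K\lesssim\sqrt tB$. So
$\|f^{\lambda^\circ}\|_K\ge A/2$ for large $C_1$, and
\[
\gamma(\lambda^\circ)^\theta\|f^{\lambda^\circ}\|_K\gtrsim
C_1\,\ep\cdot\ep^{\theta-1}B^{\chi},\qquad\chi=\frac1{2r-2}-(\theta-1).
\]
Since $\|\xi\|_K\lesssim\sqrt t\,\ep$, feasibility follows for large $C_1$ once
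we know that $\ep^{\theta-1}B^\chi\gtrsim\sqrt t$.

For $B\asymp1$ this holds because $q(\theta-1)\le1/2$, which settles the case
$a>0$. If $a=0$, then $t^{q-1}\le B\lesssim1$, and by monotonicity it remains to
check $B=t^{q-1}$. There
\[
\ep^{\theta-1}B^\chi=t^{\,\theta-1+\frac{q-1}{2r-2}}\ge\sqrt t,
\]
because $q\le1+(r-1)(3-2\theta)$.
\end{proof}

\begin{rmk}
The vector $w$ in \eqref{V} lies in the span of the $K_{\mu_{\hat x_i}}$. The
second penalty is thus the square of one weighted sum of the fitted values. It
is effective because the noise to be cancelled has $\HK$-norm of order
$\sqrt t\,\ep$, which is much smaller than the tolerable ridge parameter $\ep$.
The equation $\ep^\theta=\sqrt t\,\ep$ gives $q=1/(2\theta-2)$.
\end{rmk}

\subsection{Analysis of the lower bounds}

We test \eqref{erroreq} in two ways. When $\lambda_1$ is small, $u$ is too short
to cancel the noise in the range of $P_t$. When $\lambda_1$ is large, $u$ is too
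short to cancel $\bl f_\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=t_q$, $\ep=\ep_q=v(t)$ and $\ell=\ep/B$. Since $q<r$, we have
$\omega=o(\ep)$ and $t=o(t_r)$.

In case (b), choose $k$ with $s_k\asymp t^{3-2\theta}$. Let
$f_\rho=Gs_k^{r-1/2}\phi_k$, where $T\phi_k=s_k\phi_k$ and $\|\phi_k\|_K=1$. Let
$y$ take the values $\pm M$ with conditional mean $f_\rho(\mu_x)$. Since
$\|f_\rho\|_\infty\to0$, this defines a member of $\mathcal P_0$ for large $n$.
For this target,
\[
B\asymp\ep/t,\qquad\ell\asymp t,\qquad
A=\sqrt{s_k}B\asymp\ep\,t^{1/2-\theta},\qquad\|f_\rho\|_\rho=A^2/B .
\]
In case (a) we have $A\asymp B\asymp1$, $\ell\asymp\ep\ge n^{-1/2}$ and
$\ep^{\theta-1}=\sqrt t$. In both cases, substitution gives
\begin{gather}
\ep\lesssim\ell\lesssim t,\qquad\ell^\theta A\lesssim\sqrt t\,\ep,\label{p1}\\
v(\ell)/\sqrt\ell=o(A),\qquad B\ep=o(A^2),\qquad
\|f_\rho\|_\rho+\omega A\lesssim A^2/B.\label{p2}
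\end{gather}

Let $\tau\in(0,1)$ be a constant to be fixed below. We work on the part of
$\mathcal G$ where $\|P_t\zeta\|_K\gtrsim\sqrt t\,\ep$, where \eqref{noise} holds
at $\tau\ell$ and at $n^{-1/(1+\beta)}$, and where
\begin{equation}\label{hoeff}
|\langle f_\rho,\hz\rangle_K|\lesssim\omega\|f_\rho\|_{\hD}.
\end{equation}
The last bound follows from Hoeffding's inequality, applied given the inputs,
and from $|\eta|_N\lesssim\omega$. This event has high probability and does not
involve $\lambda_1$ or $V$. Let $f$ be any output, and put $h=f-f_\rho$.

\emph{Case 1: $\bl\le\tau\ell$.} The norm $\|R_s\hz\|_K$ increases with $s$, and
$\sqrt s\,v(s)=s^{(1-\beta)/2}n^{-1/2}$. So \eqref{ubound}, \eqref{noise} and
\eqref{p1} give
\[
\|u\|_K\le(\tau\ell)^\theta A+\|R_{\tau\ell}\hz\|_K
\lesssim\tau^{(1-\beta)/2}\sqrt t\,\ep .
\]
Apply $P_t$ to \eqref{erroreq}. On its range the spectrum of $\hT$ lies in
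$[t,Qt]$, and $\bl\lesssim t$. Using \eqref{norms}, we get
\[
\|P_t(\hT+\bl)h\|_K\lesssim\sqrt t\|h\|_{\hD},\qquad
\bl\|P_tf_\rho\|_K\lesssim\tau\ell\sqrt tB=\tau\sqrt t\,\ep,\qquad
\|P_t\hS^*\eta\|_K\lesssim\sqrt t\,\omega .
\]
Hence $\ep\lesssim\|h\|_{\hD}+\tau^{(1-\beta)/2}\ep+\omega$, with a constant that
does not depend on $\tau$. Fixing $\tau$ small gives $\|h\|_{\hD}\gtrsim\ep$.

\emph{Case 2: $\bl>\tau\ell$.} By \eqref{noise} and \eqref{p2},
$\|(\hT+\bl)^{-1}\hz\|_K\le\|(\hT+\tau\ell)^{-1}\hz\|_K=o(A)$. So \eqref{ubound}
gives $\|u\|_K\le\frac34\bl A$. The inner product of \eqref{erroreq} with
$f_\rho$ now yields
\[
\tfrac14\bl A^2\le|\langle f_\rho,\hz\rangle_K|+\|f_\rho\|_{\hD}\|h\|_{\hD}
+\bl B\|h\|_\rho .
\]
We may assume $\|h\|_\rho\le\ep$, and then the last term is $o(\bl A^2)$. Also
$\|f_\rho\|_{\hD}\lesssim A^2/B$ by \eqref{norms} and \eqref{p2}. With
\eqref{hoeff} we obtain $\tau\ep\le\bl B\lesssim\omega+\|h\|_{\hD}$, so again
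$\|h\|_{\hD}\gtrsim\ep$.

The two cases prove \eqref{low2}. If $\lambda_1\ge n^{-1/(1+\beta)}$, then
\eqref{noise} at $n^{-1/(1+\beta)}$ gives $F\lesssim1$, and so
$\|h\|_K\lesssim1$. By \eqref{norms},
$\|h\|_{\hD}\lesssim\|h\|_\rho+\omega$. Since $\omega=o(\ep)$, this proves
\eqref{low1}.
\end{proof}

\section{Distributed learning with a small second penalty and its learning
rates}\label{sec:dist}

Suppose that each $f_j$ depends only on the inputs and on the labels in block
$j$. Then the $f_j$ are independent given the inputs, and their average satisfies
\begin{equation}\label{bv}
\Ex\|\bar f-f_\rho\|_\rho^2=\Big\|\frac1m\sum_j(\Ex f_j-f_\rho)\Big\|_\rho^2
+\frac1{m^2}\sum_j\Ex\|f_j-\Ex f_j\|_\rho^2 .
\end{equation}
We drop the index $j$ when one machine is considered. The size of the local
noise in $\HK$ is measured by
\[
\nu=\frac{v(\lambda_1)}{\sqrt{\lambda_1}}
=\Big(\frac m{n\lambda_1^{1+\beta}}\Big)^{1/2}.
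\]
Condition \eqref{standing} says that $\omega^2=o(\lambda_1)$. On $\mathcal G$ we
therefore have
\begin{equation}\label{F}
\sup_{s\ge\lambda_1}\|(\hT+s)^{-1}(b-\zeta)\|_K\le A+o(1),\qquad
(\Ex F^2)^{1/2}\le A+o(1)+O(\nu).
\end{equation}
The next two propositions bound the two terms of \eqref{bv} from below, under
the assumptions of Theorem~\ref{thm:dist}.

\begin{pro}\label{pro:var}
For local operators, $E\|\bar f-f_\rho\|_\rho^2+\ep_r^2\gtrsim1/(n\Lambda^\beta)$.
For label-free operators the same holds with $\lambda_1$ in place of $\Lambda$.
\end{pro}

\begin{proof}
We may assume $\Lambda\le t_r$, since otherwise $1/(n\Lambda^\beta)\le\ep_r^2$.
Let $f$ be a local output, and put $h=f-\Ex f$ and $\tilde u=u-\Ex u$. Centering
\eqref{erroreq} gives $(\hT+\bl)h=\zeta-\tilde u$. On $\mathcal G$,
\eqref{ubound} and \eqref{F} give
\begin{equation}\label{hu}
\Ex\|h\|_K^2\lesssim1+\nu^2,\qquad
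\Ex\|\tilde u\|_K^2\lesssim\lambda_2^2(1+\nu^2)
\le\lambda_2^2+\frac{\lambda_1^{1-\beta}}N\le\frac{2\Lambda^{1-\beta}}N .
\end{equation}
Let $t$ be a large constant multiple of $\Lambda$. Since $\beta<1$, \eqref{c4}
and \eqref{hu} imply
\[
t^{1-\beta}/N\lesssim\Ex\|P_t(\zeta-\tilde u)\|_K^2
=\Ex\|P_t(\hT+\bl)h\|_K^2\lesssim t\,\Ex\|h\|_{\hD}^2 .
\]
By \eqref{norms}, $v(\Lambda)^2\lesssim\Ex\|h\|_\rho^2+\omega^2(1+\nu^2)$. If
$\nu>1$, then $N\lambda_2^2\le N\lambda_1^2<\lambda_1^{1-\beta}$, so
$\Lambda=\lambda_1$ and $\omega^2\nu^2=o(v(\Lambda)^2)$. For every value of $\nu$
we thus have $v(\Lambda)^2\lesssim\Ex\|h\|_\rho^2+\omega^2$ on $\mathcal G$.
Insert this in \eqref{bv} and use $\omega^2/m\lesssim\ep_r^2$.

For label-free $V$ we have $\tilde u=\lambda_2(V^*V-\frac12)h$. As in
Lemma~\ref{lem:ell}, this gives $\|h\|_K\le\frac32\|(\hT+\bl)^{-1}\zeta\|_K$.
Then \eqref{hu} improves to $\Ex\|h\|_K^2\lesssim\nu^2$ and
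$\Ex\|\tilde u\|_K^2\lesssim\lambda_1^{1-\beta}/N$, and the whole argument
applies with $\lambda_1$ in place of $\Lambda$.
\end{proof}

\begin{pro}\label{pro:bias}
There is $c_0>0$ such that $\nu^2\le c_0$ implies
$\|E\bar f-f_\rho\|_\rho+\ep_r\gtrsim\lambda_1$ for all local operators.
\end{pro}

\begin{proof}
Let $f$ be a local output and put $h=\Ex f-f_\rho$. Then
\[
(\hT+\bl)h=\hS^*\eta-\bl f_\rho-\Ex u .
\]
Since $A\asymp1$, for small $c_0$ the bounds \eqref{ubound} and \eqref{F} give
$\|\Ex u\|_K\le\frac34\bl A$ on $\mathcal G$. On this event it follows that
\[
-\langle f_\rho,(\hT+\bl)h\rangle_K\ge\tfrac14\bl A^2-\kappa A|\eta|_N,\qquad
\|h\|_{(\bl)}\lesssim\sqrt{\lambda_1}.
\]
By the second bound and \eqref{c2}, replacing $\hT$ by $T$ in the first one
costs $O(\sqrt{\lambda_1}Z)$, where $Z=\|(T+\bl)^{-1/2}(\hT-T)f_\rho\|_K$. The
vector $S^*Sf_\rho$ is an i.i.d.\ average with mean $Tf_\rho$, and
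$\|\hT-S^*S\|\le2\kappa\|S-\hS\|$. Hence
\[
EZ\lesssim\sqrt{\mathcal N(\lambda_1)/N}+\lambda_1^{-1/2}d^{-\alpha/2}
\lesssim\nu\sqrt{\lambda_1}+\lambda_1^{-1/2}\ep_r .
\]
Also $E|\eta|_N\lesssim\ep_r$. Taking expectations and averaging over the
machines, we find constants $c,C>0$ with
\[
-\langle(T+\bl)f_\rho,E\bar f-f_\rho\rangle_K\ge c\lambda_1-C\nu\lambda_1-C\ep_r .
\]
The left side is at most $(s_1+\bl)B\|E\bar f-f_\rho\|_\rho$. The claim follows
for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Parts (ii) and (iii) follow from Propositions~\ref{pro:var} and~\ref{pro:bias}.
For (i), let $t=\min\{t_r,\Lambda/C_2\}$ with a large constant $C_2\ge1$. It
suffices to reach the squared risk $O(\lambda_1^2+1/(nt^\beta)+\ep_r^2)$.

If $t\le\lambda_1$, take $V_j=0$. On $\mathcal G$, by \eqref{norms} and
\eqref{c3}, each local estimator has conditional bias $O(\lambda_1+|\eta|_N)$ and
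conditional variance $O(v(\lambda_1)^2)$ in the $\rho$-norm. Now use \eqref{bv}
and $E|\eta|_N^2\lesssim\ep_r^2$.

If $t>\lambda_1$, then $\Lambda^{1-\beta}=N\lambda_2^2$, and therefore
\begin{equation}\label{budget}
\sqrt t\,v(t)\le C_2^{-(1-\beta)/2}\lambda_2 .
\end{equation}
Each machine forms the candidate \eqref{cand} with pilot parameter $t$. It uses
\eqref{V} if the candidate is feasible, and $V_j=0$ otherwise. With high
probability $\|f^{\lambda_1}-f_\rho\|_\rho\lesssim v(t)+\lambda_1=o(1)$, so
$\|f^{\lambda_1}\|_K\ge a/(2\kappa)$. By Proposition~\ref{pro:pilot} and
\eqref{budget}, the candidate is feasible with high probability if $C_2$ is
large. We may thus apply \eqref{bv} to the candidates themselves. By
\eqref{canderr} and \eqref{pilotsplit}, on $\mathcal G$ each has conditional
variance $O(v(t)^2)$ and conditional bias
$O(\lambda_1+t^r+\omega\sqrt t+|\eta|_N)$. Here $t^r\le\ep_r$, and
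$\omega\sqrt t\lesssim\sqrt t\,v(t)\le\lambda_1$ by \eqref{budget}. This proves
(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machines}]
(i) The stated condition is $m\lesssim t_r^{2r(\theta-1)-1}$. If it holds, take
$\lambda_1=\ep_r$. Then $m\log n/n\lesssim t_r^{2r+\beta-1}\log n=o(\lambda_1)$,
so \eqref{standing} holds. Also $n\lambda_2^2/m\gtrsim t_r^{1-\beta}$, so
$\Lambda\gtrsim t_r$, and Theorem~\ref{thm:dist}(i) gives the rate.

Conversely, let $m$ be admissible. Proposition~\ref{pro:var} forces
$\Lambda\gtrsim t_r$. Suppose that $\nu^2>c_0$ along a subsequence. There
$N\lambda_2^2\le N\lambda_1^2\lesssim\lambda_1^{1-\beta}$, so
$\lambda_1\asymp\Lambda\gtrsim t_r$. But then
$\nu^2\lesssim m/(nt_r^{1+\beta})\to0$ by the assumption on $m$, a contradiction.
Hence Proposition~\ref{pro:bias} applies for large $n$ and gives
$\lambda_1\lesssim\ep_r=o(t_r)$. Now $\Lambda\gtrsim t_r$ requires
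$n\lambda_2^2/m\gtrsim t_r^{1-\beta}$. Since
$\lambda_2\lesssim t_r^{r\theta}$, this is the stated condition.

(ii) Take $\lambda_1=c_3t_r$ and $t=J\lambda_1$, with constants $c_3>0$ and
$J\ge2$. The upper bound on $m$ gives $\omega^2\lesssim\ep_r=o(\lambda_1)$, so
\eqref{standing} holds. This time we cancel the bias instead of the noise, with
the candidate
\[
f=(\hT+\bl)^{-1}\big(I+\bl(\hT+t)^{-1}\big)b,\qquad\text{for which}\quad
u=-\bl(\hT+t)^{-1}b .
\]
By \eqref{F} and Lemma~\ref{lem:conc}, with high probability
\begin{gather*}
\|f\|_K\ge\|(\hT+\bl)^{-1}b\|_K
\ge\frac{\|P_{\lambda_1}\zeta\|_K}{(Q+2)\lambda_1}-C\ge c\nu-C,\\
\|u\|_K\le C\lambda_1\big(1+J^{-(1+\beta)/2}\nu\big),
\end{gather*}
where $c$ and $C$ do not depend on $J$ or $c_3$. The lower bound on $m$ gives
$\nu^2\gtrsim c_3^{-1-\beta}$. Choose $J$ large and then $c_3$ small. Then
$\|u\|_K\le\frac12\gamma\lambda_1\|f\|_K$ with high probability, so $f$ is
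feasible. Each machine uses \eqref{V} when this is so, and $V_j=0$ otherwise. It
remains to apply \eqref{bv} to the candidates.

A direct computation gives
\[
f-f_\rho=-R_{\bl}R_tf_\rho+(\hT+\bl)^{-1}\big(I+\bl(\hT+t)^{-1}\big)
(\zeta+\hS^*\eta).
\]
As in the previous proof, the terms with $\zeta$ and $\eta$ contribute
$O(1/(n\lambda_1^\beta)+d^{-\alpha})=O(\ep_r^2)$ to the squared risk. For the
first term, put $\Theta_s=(T+s)^{-1}(T-\hT)$, so that
$R_s=(I-\Theta_s)^{-1}R_s^0$. Work in the norm
$\|(T+\lambda_1)^{1/2}\cdot\|_K$, which dominates $\|\cdot\|_\rho$. For
$s\ge\lambda_1$, the operator $R_s^0$ is a contraction in this norm, and by
\eqref{c1} the operator $\Theta_s$ has norm $O(\omega/\sqrt{\lambda_1})=o(1)$ on
$\mathcal G$. The vector $R_t^0f_\rho$ has norm $O(\lambda_1)$. The Neumann
series gives
\[
R_{\bl}R_tf_\rho=R_{\bl}^0R_t^0f_\rho
+\big(\Theta_{\bl}R_{\bl}^0+R_{\bl}^0\Theta_t\big)R_t^0f_\rho+O(\omega^2).
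\]
The first term has $\rho$-norm at most $Gt^r\lesssim\ep_r$, because $r\le2$ and
$\bl\le t$. The remainder is $O(\ep_r)$. The middle term is linear in $T-\hT$,
so its average over the machines is the same expression for the whole sample.
Applying \eqref{c1} with $N=n$ bounds this average by
$O(\ep_r\sqrt{\lambda_1})$ with high probability. Hence
$E\|\bar f-f_\rho\|_\rho^2\lesssim\ep_r^2$.
\end{proof}

\begin{rmk}
The gap comes from the factor $\|f\|_K$ in \eqref{feasible}. With few machines,
the second penalty can cancel the local noise. With more machines that noise is
too large to cancel. With still more, the noise inflates $\|f\|_K$ so much that
the second penalty can cancel the ridge bias, and the averaging then removes the
noise.
\end{rmk}

\section{Conclusion}

A second penalty that is negligible next to the first can change the learning
rate of multi-penalty distribution regression. We have found the exact gain on
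one machine, for fixed targets and over the source ball, and a sharp limit and a
gap for the number of machines. Rank one always suffices. For deterministic
parameters, dependence on the labels is necessary.

Some ranges are not covered. For $\lambda_1<n^{-1/(1+\beta)}$,
Theorem~\ref{thm:lower} bounds only the sum of the in-sample and out-of-sample
errors. The distributed lower bounds concern common deterministic parameters
that satisfy \eqref{standing}, and we do not claim that the upper end of the
range in Theorem~\ref{thm:machines}(ii) is sharp.

\begin{thebibliography}{99}
\small
\bibitem{as} Abhishake, S. Sivananthan, Multi-penalty regularization in learning
theory, J. Complexity 36 (2016) 141--165.
\bibitem{bachoc} F. Bachoc, L. B\'ethune, A. Gonz\'alez-Sanz, J.-M. Loubes,
Improved learning theory for kernel distribution regression with two-stage
sampling, arXiv:2308.14335.
\bibitem{bpr} F. Bauer, S. Pereverzev, L. Rosasco, On regularization algorithms
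in learning theory, J. Complexity 23 (2007) 52--72.
\bibitem{bm} G. Blanchard, N. M\"ucke, Optimal rates for regularization of
statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971--1013.
\bibitem{cdv} A. Caponnetto, E. De Vito, Optimal rates for the regularized
least-squares algorithm, Found. Comput. Math. 7 (2007) 331--368.
\bibitem{cl} G. Chamberlain, E. E. Leamer, Matrix weighted averages and
posterior bounds, J. Roy. Statist. Soc. Ser. B 38 (1976) 73--84.
\bibitem{fang} Z. Fang, Z.-C. Guo, D.-X. Zhou, Optimal learning rates for
distribution regression, J. Complexity 56 (2020) 101426.
\bibitem{gls} Z.-C. Guo, S.-B. Lin, L. Shi, Distributed learning with
multi-penalty regularization, Appl. Comput. Harmon. Anal. 46 (2019) 478--499.
\bibitem{gsw} Z.-C. Guo, L. Shi, Q. Wu, Learning theory of distributed regression
with bias corrected regularization kernel network, J. Mach. Learn. Res. 18 (2017).
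\bibitem{leamer} E. E. Leamer, Sets of posterior means with bounded variance
priors, Econometrica 50 (1982) 725--736.
\bibitem{lzl} Y. Li, H. Zhang, Q. Lin, On the saturation effect of kernel ridge
regression, ICLR 2023, arXiv:2405.09362.
\bibitem{lc} J. Lin, V. Cevher, Optimal convergence for distributed learning with
stochastic gradient methods and spectral algorithms, J. Mach. Learn. Res. 21
(2020), arXiv:1801.07226.
\bibitem{lgz} S.-B. Lin, X. Guo, D.-X. Zhou, Distributed learning with
regularized least squares, J. Mach. Learn. Res. 18 (2017).
\bibitem{msg} Y. Mao, L. Shi, Z.-C. Guo, Coefficient-based regularized
distribution regression, arXiv:2208.12427.
\bibitem{meunier} D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li, Optimal
rates for vector-valued spectral regularization learning algorithms,
arXiv:2405.14778.
\bibitem{minsker} S. Minsker, On some extensions of Bernstein's inequality for
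self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111--119.
\bibitem{neubauer} A. Neubauer, On converse and saturation results for Tikhonov
regularization of linear ill-posed problems, SIAM J. Numer. Anal. 34 (1997)
517--527.
\bibitem{rs} A. Rastogi, S. Sampath, Manifold regularization based on Nystr\"om
type subsampling, arXiv:1710.04872.
\bibitem{rv} M. Rudelson, R. Vershynin, Hanson--Wright inequality and
sub-gaussian concentration, Electron. Commun. Probab. 18 (2013), no. 82.
\bibitem{szabo} Z. Szab\'o, B. Sriperumbudur, B. P\'oczos, A. Gretton, Learning
theory for distribution regression, J. Mach. Learn. Res. 17 (2016) 1--40.
\bibitem{tropp} J. A. Tropp, An introduction to matrix concentration
inequalities, Found. Trends Mach. Learn. 8 (2015) 1--230.
\bibitem{yuho} Z. Yu, D. W. C. Ho, Estimates on learning rates for multi-penalty
distribution regression, arXiv:2006.09017.
\end{thebibliography}

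\end{document}
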